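\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Ko}{K^{\circ}}
\newcommand{\hl}{\widehat{\ell}}
\allowdisplaybreaks

\begin{document}

\title{\bf STRAW without Smoothness: False Discovery Control for Arbitrary Spatial Signal Configurations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spatial multiple testing procedures such as STRAW and LAWS weight each $p$-value using a kernel estimate of the local sparsity level. Their guarantees require that level to be known, or smooth enough to be estimated. We remove this requirement. Run at an explicit working level, the data-driven STRAW procedure asymptotically controls the false discovery rate (FDR) and the false discovery proportion (FDP) for every spatial arrangement of the signals, provided that the kernel is positive definite and the tuning parameter $k$ is selected from $[1,\infty]$. The result allows long-range Gaussian dependence, and the number of discoveries may diverge arbitrarily slowly. Both restrictions are sharp. Control fails for any kernel whose Fourier transform takes a negative value, and for the Epanechnikov kernel in three dimensions the FDR can exceed its target by a factor of more than $2.3$. For the Gaussian kernel, the worst-case ratio of the FDR to its target is at most one if $k\geq1$ and is infinite as soon as some $k<1$ is allowed.
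\end{abstract}

\section{Introduction}

In neuroimaging, genomics and environmental monitoring, one hypothesis is tested at each of many locations. Signals tend to cluster, so the neighbours of a location carry information about it. The clusters can have holes, thin filaments and irregular edges, and the analyst rarely knows on what scale they vary. It is therefore desirable to borrow information from neighbours in a way that remains valid whatever the arrangement of the signals.

The usual error criterion is the FDR (Benjamini \& Hochberg, 1995), and a common way of using side information is to weight the $p$-values (Genovese {\it et al.,} 2006). The LAWS procedure of Cai {\it et al.} (2022) uses the odds $\pi_1(s)/(1-\pi_1(s))$ as weights, where the local sparsity level $\pi_1(s)$ is the probability of a signal at location $s$. The STRAW procedure of Wang {\it et al.} (2023) raises these odds to a power $1/k$ and selects the $k$ that gives the most discoveries. In practice both replace $\pi_1$ by a kernel estimate.

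The main theorem of Wang {\it et al.} (2023) asserts asymptotic FDR and FDP control when $\pi_1$ is known, the number of nulls is concentrated, and there are of order $(\log m)^{1/2}$ strong signals among the $m$ tests. It does not cover their data-driven procedure. Cai {\it et al.} (2022) do treat estimated weights, for $k=1$, under smoothness conditions that make the kernel estimate consistent for a screened version of $\pi_1$. The guarantees of Liang {\it et al.} (2022) and Lin \& Tokdar (2026) also rest on consistent estimation. Durand (2019) allows weights that maximize the number of discoveries, for a fixed number of homogeneous groups and a positive fraction of signals.

Other procedures avoid smoothness by changing how the data are used. They rely on masking or mirror statistics (Lei \& Fithian, 2018; Perets \& Mannor, 2026), sample splitting (Ignatiadis \& Huber, 2021) or calibration samples (Zhao \& Sun, 2025). These devices give finite-sample FDR control under independence or exchangeability conditions. The SABHA procedure (Li \& Barber, 2019) instead imposes a data-dependent constraint on its weights. Its bound under Gaussian dependence involves the condition number of the correlation matrix and needs many more than $(m\log m)^{1/2}$ discoveries. To our knowledge, it has not been determined when plain kernel weighting is valid without smoothness.

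This paper answers that question and makes three contributions. Firstly, Theorem 1 proves FDR and FDP control for the data-driven STRAW procedure, with a non-asymptotic bound that is uniform over all signal configurations. The estimated sparsity level need not be consistent, $k$ may be selected from a continuum, and LAWS is included as a special case. Secondly, Theorem 2 shows that the conditions on the kernel and on $k$ cannot be relaxed. They exclude two choices suggested by Wang {\it et al.} (2023): the Epanechnikov kernel and the search range $k\in[0.5,5]$. Thirdly, we revisit the oracle theorem. We weaken its signal condition, and we show that its condition on the number of nulls does not suffice for FDP control.

Section 2 describes the procedure and states the results. Section 3 gives explicit examples, and Section 4 discusses limitations. All proofs are in the Appendix.

\section{Statistical Methods}

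\subsection{Problem Formulation}

Let $\bS$ be a set of $m\geq3$ locations. Write $\theta(s)=0$ if the null hypothesis at $s$ is true and $\theta(s)=1$ otherwise, and put $\bS_0=\{s:\theta(s)=0\}$ and $m_0=|\bS_0|$. The $p$-value $p(s)$ has distribution function $F_s$, which is uniform for $s\in\bS_0$. For a rule with $R$ rejections, $V$ of them in $\bS_0$, let $\FDP=V/(R\vee1)$ and $\FDR=\mathrm{E}(\FDP)$.

We describe spatial dependence by
\begin{equation}\label{eq:model}
p(s)=g_s(X(s)),\qquad s\in\bS.
\end{equation}
Here $X$ is a centred Gaussian vector with unit variances and unknown correlations $\rho(s,s')$, and $\{x:g_s(x)>t\}$ is an interval, possibly empty or unbounded, for every $t$. This covers one-sided and two-sided $z$-tests, Gaussian copulas, and independent $p$-values with arbitrary marginals.

We treat $\theta$ as fixed and arbitrary. Since our constants do not depend on $\theta$, the results also hold for a random $\theta$ with any joint law, provided that \eqref{eq:model} holds conditionally on $\theta$ with the same $\rho$.

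\subsection{Data-Driven STRAW Procedure}

Fix constants $B\geq1$, $B_1>0$ and $\xi\in(0,1/2)$, and a nonempty candidate set $\cK\subset[B_1,\infty]$. A \emph{smoother} is a non-random stochastic matrix $K$ indexed by $\bS$, that is, one with nonnegative entries and unit row sums. A \emph{score} is a nondecreasing function $\hl:[0,1]\to[0,B]$, computed from the data in any measurable way, such that
\[
\overline{\ell}:=\int_0^1\hl(t)\,dt\leq1\quad\text{and}\quad \widehat\nu(s):=\int\hl(t)\,dF_s(t)\leq1\ \text{ for all } s .
\]
There are two main examples.
\begin{enumerate}[(a)]
\item Any nondecreasing estimate of the local false discovery rate (Lfdr) with values in $[0,1]$ is a score. This gives STRAW.
\item If $F_s(t)\geq t$ for all $s$ and $t$, then $I(t>\tau)/(1-\tau)$ is a score with $\overline\ell=1$, for any data-dependent $\tau\in[0,1-1/B]$. With $\cK=\{1\}$ this gives LAWS.
\end{enumerate}
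Let $\varphi_k(x)=\{x/(1-x)\}^{1/k}$, with $\varphi_\infty=1$, and let $[x]=\min\{\max(x,\xi),1-\xi\}$.

\begin{algorithm}[htp]
\begin{enumerate}[1.]
\item Set $\widehat u(s)=\sum_{s'}K(s,s')\hl(p(s'))$ and $\widehat\pi_1(s)=1-[\widehat u(s)]$.
\item For $k\in\cK$, let $\widehat Z_k=\sum_s(1-\widehat\pi_1(s))\varphi_k(\widehat\pi_1(s))$. Let $R_k$ be the largest integer $j\geq0$ such that at least $j$ locations satisfy $p(s)\leq aj\varphi_k(\widehat\pi_1(s))/\widehat Z_k$.
\item Choose $\widehat k\in\cK$ maximizing $R_k$, and put $R=R_{\widehat k}$. Reject the $R$ hypotheses with $p(s)\leq aR\varphi_{\widehat k}(\widehat\pi_1(s))/\widehat Z_{\widehat k}$.
\end{enumerate}
\caption{The data-driven STRAW procedure at working level $a\in[0,1]$}
\end{algorithm}

\begin{remark}
This is Algorithm 2 of Wang {\it et al.} (2023) at level $a$, with two changes. We clip $\widehat\pi_1$ to $[\xi,1-\xi]$, where $\xi$ can be any small constant. We also do not cap the weighted $p$-values at one. The cap has no effect if $am<\widehat Z_k$, and otherwise it would make the step-up rule reject every hypothesis.
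\end{remark}

\subsection{Control of the FDR and FDP}

A \emph{graph Laplacian} is a symmetric matrix with zero row sums and nonpositive off-diagonal entries. We use the following assumptions as $m\to\infty$.
\begin{enumerate}[(C1)]
\item $\Delta_m:=(\log m)^2\sum_{s\neq s'}|\rho(s,s')|\,m^{-2/(1+|\rho(s,s')|)}\to0$.
\item $\sigma_m^2\log m\to0$, where $\sigma_m^2:=\max_s\sum_{j,j'}K(s,j)K(s,j')|\rho(j,j')|$.
\item There is a symmetric stochastic matrix $\Ko$ with
$\delta_m:=m^{-1}\sum_{s,s'}|K(s,s')-\Ko(s,s')|\to0$, and either
\begin{enumerate}[(i)]
\item $\Ko$ is positive semidefinite and $\cK\subset[1,\infty]$, or
\item $\Ko=(\Id+L)^{-1}$ for a graph Laplacian $L$.
\end{enumerate}
\item $R\to\infty$ in probability.
\end{enumerate}

\begin{remark}
None of these assumptions restricts the spatial pattern of the signals.
\begin{enumerate}[(a)]
\item Suppose that $|\rho(s,s')|\leq\rho_0<1$ for $s\neq s'$. Then (C1) holds if each location has $O(m^b)$ partners with $|\rho|\geq(\log m)^{-2-\gamma}$, where $\gamma>0$ and $b<(1-\rho_0)/(1+\rho_0)$. This is the type of condition used by Xia {\it et al.} (2020) and Cai {\it et al.} (2022). It includes correlations on $\mathbb Z^d$ that decay like any negative power of the distance. Some dependence condition is needed even without weights (Dobriban, 2026).
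\item Under independence, (C2) says that the effective window size $1/\sum_jK(s,j)^2$ is of larger order than $\log m$. For the kernel smoothers of Section 2.4 and polynomially decaying correlations, a bandwidth growing like a large enough power of $\log m$ suffices.
\item Appendix A.2 verifies (C3)(i) for Nadaraya--Watson smoothing with a positive definite kernel, such as the Gaussian kernel. Truncating the kernel at a diverging multiple of the bandwidth changes $\delta_m$ by $o(1)$.
\item If $a$ is bounded away from zero, then $R$ is at least the number of $p$-values below $c/m$, for some $c>0$. Thus (C4) follows from any diverging number of strong signals, in place of the order $(\log m)^{1/2}$ required by Assumption (A2) of Wang {\it et al.} (2023).
\end{enumerate}
\end{remark}

The next theorem is our main result.

\begin{theorem}
Let $\alpha\in(0,1)$ and consider Algorithm 1.
\begin{enumerate}[(1)]
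\item Let $a=(1-\xi)\overline\ell\alpha$. For every $\varepsilon>0$ there are $C,c>0$, depending only on $(\varepsilon,\xi,B,B_1)$, with the following property. If $\Ko$ and $\cK$ satisfy (i) or (ii) of (C3) and $\delta_m\leq c$, then for every $\theta\in\{0,1\}^{\bS}$ and every $r\geq1$,
\begin{equation}\label{eq:main}
\Pr(\FDP>\alpha+\varepsilon,\ R\geq r)\leq C\left\{r^{-1}+\Delta_m+m\exp(-c/\sigma_m^2)\right\}.
\end{equation}
In particular, under (C1)--(C4),
\begin{equation}\label{eq:control}
\limsup_{m\to\infty}\FDR\leq\alpha\quad\text{and}\quad\lim_{m\to\infty}\Pr(\FDP\leq\alpha+\varepsilon)=1\ \text{ for all }\varepsilon>0.
\end{equation}
\item Suppose that the non-null $p$-values share a distribution function $F_{\mathrm{alt}}$ with $F_{\mathrm{alt}}(t)\geq t$, and that
\begin{equation}\label{eq:global}
m^{-1}\textstyle\sum_{s}\hl(p(s))\geq m_0/m-o_P(1).
\end{equation}
Then, under (C1)--(C4), \eqref{eq:control} also holds with $a=(1-\xi)\alpha$.
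\end{enumerate}
\end{theorem}

For LAWS we have $\overline\ell=1$, so part (1) needs only the factor $1-\xi$, which comes from clipping. Part (2) gives the same conclusion for the Lfdr score in the two-component model. Condition \eqref{eq:global} involves no spatial information. It holds if the average of the estimated Lfdr values consistently estimates the null proportion. Section 3.2 shows that part (2) fails without a common alternative.

To see the idea of the proof, put $\psi_k(u)=\varphi_k(1-u)$ and ignore clipping. The FDP is then at most about
$a\sum_{s\in\bS_0}\psi_k(u(s))/\sum_s u(s)\psi_k(u(s))$, where $u=K\widehat\nu$. Smoothness would give $u\approx\widehat\nu$. Without it, $u$ can be far from $\widehat\nu$ at every location. However, $\overline\ell(1-\theta)\leq\widehat\nu$, so it is enough that the errors have the right sign in total:
\begin{equation}\label{eq:key}
\sum_{s\in\bS}\{\nu(s)-K\nu(s)\}\,\psi_k(K\nu(s))\leq0\qquad\text{for all }\nu\in(0,1)^{\bS}.
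\end{equation}
We prove this inequality for the matrices $\Ko$ in (C3).

\subsection{Selection of the Kernel and the Tuning Range}

Let $\bS=\{1,\dots,n\}^d$. Let $\kappa$ be an even probability density on $\mathbb R^d$ that is continuous almost everywhere, continuous and positive at $0$, and bounded by a multiple of $(1+|x|)^{-d-1}$. Consider the Nadaraya--Watson smoother
\[
K(s,s')=\frac{\kappa((s-s')/h)}{\sum_{j\in\bS}\kappa((s-j)/h)},\qquad h/n\to0,\quad h^d/\log m\to\infty .
\]
For fixed $\cK$, define the \emph{worst-case inflation} $\cI(\kappa,\cK)$ as the supremum of $\limsup_m\FDR/\alpha$ for the procedure of Theorem 1(1). The supremum is over $\alpha$, $\xi$, $B$, and all sequences of scores and testing problems in which the $p$-values are independent given $\theta$ and (C4) holds.

\begin{theorem}
In the setting above, the following statements hold.
\begin{enumerate}[(1)]
\item If $\kappa$ is a positive definite function and $\cK\subset[1,\infty]$, then $\cI(\kappa,\cK)\leq1$.
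\item If the Fourier transform of $\kappa$ takes a negative value and $\cK$ contains a finite value, then $\cI(\kappa,\cK)>1$.
\item If $\kappa$ vanishes outside the unit ball and $1\in\cK$, then $\cI(\kappa,\cK)\geq D/\kappa(0)$. Here $D$ is the number of points per unit volume of any lattice with minimal distance one.
\item If $\kappa$ is the Gaussian kernel and $\cK$ contains some $k<1$, then $\cI(\kappa,\cK)=\infty$.
\end{enumerate}
\end{theorem}

By Bochner's theorem, parts (1) and (2) are complementary for continuous kernels. Thus, for $\cK\subset[1,\infty]$ other than $\{\infty\}$, the procedure is valid for all configurations \emph{if and only if} $\kappa$ is positive definite. By parts (1) and (4), the Gaussian kernel is valid \emph{if and only if} $\cK\subset[1,\infty]$. The counterexamples use sparsity levels that vary on the scale of the bandwidth, so they do not contradict the theory for smooth sparsity levels.

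The two cases in (C3) are also exact at the level of matrices.

\begin{proposition}
Let $K$ be symmetric and stochastic. For each $k\in[1,\infty)$, inequality \eqref{eq:key} holds if and only if $K$ is positive semidefinite. If $K$ is invertible, then \eqref{eq:key} holds for all $k>0$ if and only if $K^{-1}-\Id$ is a graph Laplacian.
\end{proposition}

\subsection{Oracle STRAW Procedure}

Now let $\theta$ be random, with known $\pi_1(s)=\Pr(\theta(s)=1)\in[\xi,1-\xi]$. The oracle procedure is Algorithm 1 with $\pi_1$ in place of $\widehat\pi_1$ and $a=\alpha$.

\begin{proposition}
Assume (C1), (C4) and $m^{-2}\sum_{s,s'}|\mathrm{Cov}(\theta(s),\theta(s'))|\to0$. Then the oracle procedure satisfies \eqref{eq:control} for any $\cK\subset[B_1,\infty]$.
\end{proposition}

The covariance condition cannot be replaced by Assumption (A1) of Wang {\it et al.} (2023), which bounds only the variance of $m_0$; see Section 3.3. Theorem 1 needs no condition of this kind, because the estimated weights respond to the realized configuration.

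\section{Examples}

\subsection{Compactly Supported Kernels}

The integer, hexagonal and face-centred cubic lattices have $D=1$, $2/\sqrt3$ and $\sqrt2$. Theorem 2(3) gives the following lower bounds on the worst-case inflation. Its proof applies to both the LAWS score and the exact Lfdr score.
\begin{center}
\begin{tabular}{lccc}
\hline
Kernel & $d=1$ & $d=2$ & $d=3$\\
\hline
Epanechnikov & $4/3$ & $\pi/\sqrt3\approx1.81$ & $8\sqrt2\pi/15\approx2.37$\\
Uniform on a ball & $2$ & $2\pi/\sqrt3\approx3.63$ & $4\sqrt2\pi/3\approx5.92$\\
\hline
\end{tabular}
\end{center}

\subsection{Heterogeneous Alternatives}

Take $d=1$, the Gaussian kernel, $\cK=\{1\}$, $\xi\leq2/15$ and independent $p$-values. In the left half of $\bS$, every location is non-null with $p$-value uniform on $(0,3/4)$. In the right half, each location is independently null with probability $1/3$ and otherwise has $p$-value zero. As the score, use the exact marginal Lfdr, which is $0$ at zero, $1/5$ on $(0,3/4]$ and $1$ above $3/4$.

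Then $\overline\ell=2/5$, and the smoothed score tends to $1/5$ on the left and $2/15$ on the right. The weight on the right tends to $13/2$, and $\widehat Z_1/m\to5/6$. For $a\leq0.1$, Lemma 5 in the Appendix gives
\[
\FDP\to a\,\frac{(1/6)(13/2)}{5/6}=1.3a\quad\text{in probability.}
\]
Hence the level $a=(1-\xi)\alpha$ is too large here, even though the Lfdr is known exactly.

\subsection{Dependent States under the Oracle Procedure}

Split $\bS$ into equal halves $\bS_1$ and $\bS_2$, with $m$ divisible by six. With probability $1/2$, let the signal set be $\bS_2$. Otherwise, let it consist of a uniformly chosen two thirds of $\bS_1$ and a uniformly chosen third of $\bS_2$. Let the non-null $p$-values be zero and the null ones independent.

Then $m_0=m/2$ always, so Assumptions (A1) and (A2) of Wang {\it et al.} (2023) hold. We have $\pi_1=1/3$ on $\bS_1$ and $\pi_1=2/3$ on $\bS_2$. For $k=1$ the weights are $1/2$ and $2$, and the normalizer is $m/2$. In the second case the null weights sum to $3m/4$, so Lemma 5 gives $\FDP\to3\alpha/2$ when $\alpha\leq1/4$.

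All signals are rejected for every $k$, so maximizing $R_k$ can only increase the FDP. The FDP conclusion in \eqref{eq:control} therefore fails whenever $1\in\cK$.

\section{Discussion}

Kernel weighting does not need an accurate estimate of the local sparsity level in order to control false discoveries. It needs inequality \eqref{eq:key}, which is a property of the smoother and can be checked before seeing any data. In practice one may use a Gaussian kernel and search over $k\geq1$, or use a smoother $(\Id+L)^{-1}$ and search over any range bounded away from zero.

Several limitations remain. Control at level $\alpha$ is asymptotic, $\xi$ is fixed, and the constants in \eqref{eq:main} are too large for numerical use. The lower bounds in Theorem 2 are obtained for small $\alpha$ and $\xi$. In particular, we do not claim that the Gaussian kernel with $k=1/2$ fails at $\alpha=0.1$. Finally, our results concern validity; the gain in power will still depend on how the signals are arranged.

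\section{Appendix}

Functions of vectors act coordinatewise. We write $\langle x,y\rangle=\sum_sx(s)y(s)$, $\mathrm{av}(x)=m^{-1}\sum_sx(s)$ and $\|x\|=\mathrm{av}(|x|)$. Put $\beta=1/k\in[0,1/B_1]$ and
\[
w_k(u)=\psi_k([u]),\qquad z_k(u)=[u]\,w_k(u),\qquad W=\{(1-\xi)/\xi\}^{1/B_1},\qquad T=W/\xi .
\]
Then $1/W\leq w_k\leq W$, $z_k\geq1/T$, and $w_k$ is nonincreasing. Both $w_k(u)$ and $z_k(u)$ are $\Lambda$-Lipschitz in $u\in\mathbb R$ and in $\beta$, where $\Lambda$ depends only on $(\xi,B_1)$. For $u\in\mathbb R^{\bS}$, let $Z_k(u)=\sum_sz_k(u(s))$, so that $\widehat Z_k=Z_k(\widehat u)$, and let
\[
Q_k^+(u)=\sum_{s\in\bS_0}\frac{a\,w_k(u(s))}{Z_k(u)},\qquad
Q_k^-(u)=\sum_{s\in\bS_0}\min\left\{\frac1m,\frac{a\,w_k(u(s))}{Z_k(u)}\right\}.
\]
Since $Z_k\geq m/T$, both $Q_k^{\pm}$ are Lipschitz for $\|\cdot\|$, with a constant $C_Q$ depending only on $(\xi,B_1)$.

\subsection*{A.1 Proof of Theorem 1}

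We first prove two deterministic lemmas and then three probabilistic ones.

\begin{lemma}
Let $\Ko$ be symmetric and stochastic, let $\nu\in(0,1)^{\bS}$ and let $u=\Ko\nu$. Then $\langle\nu-u,f(u)\rangle\leq0$ in each of the following cases:
\begin{enumerate}[(i)]
\item $\Ko$ is positive semidefinite and $f=\psi_k$ with $k\in[1,\infty]$;
\item $\Ko=(\Id+L)^{-1}$ for a graph Laplacian $L$, and $f$ is nonincreasing.
\end{enumerate}
\end{lemma}

\begin{proof}[\bf Proof of Lemma 1]
In case (ii) we have $\nu-u=Lu$, and the usual Dirichlet form identity gives
\[
\langle Lu,f(u)\rangle=\tfrac12\sum_{s\neq s'}|L(s,s')|\{u(s)-u(s')\}\{f(u(s))-f(u(s'))\}\leq0 .
\]

In case (i), we first show that every positive vector $\mu$ satisfies
\begin{equation}\label{eq:div}
\sum_s\frac{\mu(s)}{\Ko\mu(s)}\leq m .\tag{A.1}
\end{equation}
The left side is the diversity of order zero, and \eqref{eq:div} can be deduced from the maximum diversity theorem of Leinster \& Meckes (2016). Here is a direct proof. Let $x=\mu/\Ko\mu$. The arithmetic--geometric mean inequality and symmetry give
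\[
\langle x,\Ko x\rangle\leq\sum_{s,s'}\Ko(s,s')\mu(s)\mu(s')\,\frac{\{\Ko\mu(s)\}^{-2}+\{\Ko\mu(s')\}^{-2}}{2}=\sum_sx(s).
\]
Hence
\[
0\leq\langle x-1,\Ko(x-1)\rangle=\langle x,\Ko x\rangle-2\sum_sx(s)+m\leq m-\sum_sx(s),
\]
which is \eqref{eq:div}.

Note that $\sum_s(\nu-u)(s)=0$. This settles $\beta=0$. For $\beta=1$ we have $\psi_1(u)=1/u-1$, and the claim is \eqref{eq:div} with $\mu=\nu$. For $0<\beta<1$ we use the standard integral representation of fractional powers (Bhatia, 1997, Chapter V),
\[
y^\beta=\frac{\sin\pi\beta}{\pi}\int_0^\infty\frac{y}{y+\lambda}\,\lambda^{\beta-1}d\lambda,\qquad y>0.
\]
Taking $y=(1-u)/u$, it suffices to treat $f_\lambda(u)=(1-u)/(1-u+\lambda u)$ for $\lambda>0$, $\lambda\neq1$. Let $\mu=1-\nu+\lambda\nu$, which is positive. Then
\[
\Ko\mu=1-u+\lambda u,\qquad \nu-u=\frac{\mu-\Ko\mu}{\lambda-1},\qquad f_\lambda(u)=\frac{\lambda/\Ko\mu-1}{\lambda-1}.
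\]
Therefore, by \eqref{eq:div},
\[
\langle\nu-u,f_\lambda(u)\rangle=\frac{\lambda}{(\lambda-1)^2}\left\{\sum_s\frac{\mu(s)}{\Ko\mu(s)}-m\right\}\leq0 .\qedhere
\]
\end{proof}

\begin{lemma}
Let $\Ko$ and $k\in\cK$ be as in (i) or (ii) of (C3). Let $y,\nu\in[0,1]^{\bS}$ satisfy $\mathrm{av}(y)\leq\mathrm{av}(\nu)$ and $\nu=b+\gamma y$, for constants $b\in\mathbb R$ and $\gamma\in[0,1]$. Then $u=\Ko\nu$ satisfies
\[
(1-\xi)\langle y,w_k(u)\rangle\leq Z_k(u).
\]
In particular, this holds for $y=\nu$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma 2]
Applying $x\mapsto\iota+(1-2\iota)x$ to both $y$ and $\nu$ preserves the hypotheses. Letting $\iota\downarrow0$, we may assume by continuity that $y,\nu\in(0,1)^{\bS}$.

Let $f=\psi_k$ in case (i) and $f=w_k$ in case (ii). We claim that
\begin{equation}\label{eq:y}
\langle y-u,f(u)\rangle\leq0.\tag{A.2}
\end{equation}
If $\gamma=0$, then $u$ is the constant $\mathrm{av}(\nu)$ and the claim is clear. Otherwise,
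\[
y-u=\{\mathrm{av}(y)-\mathrm{av}(\nu)\}+\gamma^{-1}(\nu-u)+(\gamma^{-1}-1)\{u-\mathrm{av}(u)\}.
\]
Each term has a nonpositive inner product with $f(u)$. For the first this holds because $f\geq0$, and for the second by Lemma 1. For the third, $\langle u-\mathrm{av}(u),f(u)\rangle=\langle u-\mathrm{av}(u),f(u)-f(\mathrm{av}(u))\rangle\leq0$, since $f$ is nonincreasing.

In case (ii), the lemma follows from \eqref{eq:y} and $(1-\xi)u\leq[u]$. In case (i), it follows from \eqref{eq:y} and the pointwise inequality
\[
(1-\xi)\,y\,w_k(u)-z_k(u)\leq(1-\xi)(y-u)\psi_k(u),\qquad y,u\in(0,1),
\]
which we now check. It is clear for $u\in[\xi,1-\xi]$. For $u>1-\xi$, the left side is $(1-\xi)(y-1)\psi_k(1-\xi)$. This is at most $(1-\xi)(y-1)\psi_k(u)$, and hence at most the right side. For $u<\xi$, we have $w_k(u)\leq\psi_k(u)$ and, because $\beta\leq1$,
\[
z_k(u)=\xi^{1-\beta}(1-\xi)^\beta\geq(1-\xi)u^{1-\beta}\geq(1-\xi)u\psi_k(u).\qedhere
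\]
\end{proof}

The next lemma is a second-moment argument of the kind used by Liu (2013) and Xia {\it et al.} (2020). For $v\in[0,W]^{\bS}$, define
\[
N_v(t)=\sum_{s\in\bS_0}I(p(s)\leq tv(s)),\qquad M_v(t)=\sum_{s\in\bS_0}\min\{tv(s),1\}.
\]
Both are nondecreasing in $t$ and in $v$, and $M_v$ is $Wm$-Lipschitz in $t$.

\begin{lemma}
Let $v$ be non-random, $\eta\in(0,1)$ and $r\geq1$. With probability at least $1-C(r^{-1}+\Delta_m)$, where $C$ depends only on $(\eta,\xi,B_1)$,
\[
|N_v(t)-M_v(t)|\leq(W+2)\eta(mt+r)\qquad\text{for all }t\in[0,T].
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma 3]
Fix $t\geq\eta/m$, and note that $\mathrm EN_v(t)=M_v(t)$. By \eqref{eq:model}, each nontrivial event $\{p(s)\leq tv(s)\}$ with $s\in\bS_0$ says that $X(s)$ lies in one of at most two disjoint half-lines. Each half-line has Gaussian measure at most $Wt$.

For an endpoint $x$ of such a half-line, Mills' inequality gives $e^{-x^2/2}\leq C(1+|x|)t$. Either $e^{-x^2/2}\leq t$ or $x^2\leq2\log(m/\eta)$. In both cases,
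\[
e^{-x^2/2}\leq Ct(\log m)^{1/2}.
\]

For standard normal variables with correlation $\rho$, the identity of Plackett (1954) states that
\[
\mathrm{Cov}\{I(X>x),I(X'>x')\}=\int_0^\rho\frac{1}{2\pi\sqrt{1-q^2}}\exp\left\{-\frac{x^2-2qxx'+x'^2}{2(1-q^2)}\right\}dq .
\]
Reversing a half-line changes only the sign. We have $x^2-2qxx'+x'^2\geq(1-|q|)(x^2+x'^2)$ and $\arcsin|\rho|\leq\pi|\rho|/2$. So, as in Li \& Shao (2002), the absolute covariance is at most
\[
\frac{|\rho|}4\exp\left\{-\frac{x^2+x'^2}{2(1+|\rho|)}\right\}\leq C|\rho|(t^2\log m)^{1/(1+|\rho|)}\leq C(mt)^2(\log m)\,|\rho|\,m^{-2/(1+|\rho|)},
\]
where the last step uses $t\geq\eta/m$. Summing over pairs of locations gives
\[
\mathrm{Var}\,N_v(t)\leq Wmt+C(mt)^2\Delta_m/\log m .
\]

Let $t_j=(1+\eta)^j\eta r/m$ for $0\leq j\leq J$, where $J$ is the first index with $t_J\geq T$. Then $J+1\leq C\log m$ and $\sum_j(mt_j)^{-1}\leq C/r$. By Chebyshev's inequality, $|N_v(t_j)-M_v(t_j)|\leq\eta mt_j$ for all $j$, outside an event of probability at most $C(r^{-1}+\Delta_m)$.

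When these inequalities hold, monotonicity gives $|N_v(t)-M_v(t)|\leq(W+2)\eta mt$ for $t\in[t_j,t_{j+1}]$. For $t\leq t_0$, both $N_v(t)$ and $M_v(t)$ lie in $[0,(W+1)\eta r]$.
\end{proof}

Let $\cL$ be the class of nondecreasing functions $\ell:[0,1]\to[0,B]$, and put $\nu_\ell(s)=\int\ell\,dF_s$.

\begin{lemma}
For non-random $\ell\in\cL$ and $\eta>0$,
\[
\Pr\left(\max_s\left|K\{\ell(p)-\nu_\ell\}(s)\right|>\eta\right)\leq2m\exp\left(-\frac{\eta^4}{32B^4\sigma_m^2}\right).
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma 4]
The sets $\{g_j\geq t\}$ are intersections of intervals, and hence intervals. Therefore $J_{j,y}=\{x:\ell(g_j(x))>y\}$ is an interval. With $\iota=\eta/(2B)$, define
\[
G_j^+(x)=\int_0^B\left(1-\frac{\mathrm{dist}(x,J_{j,y})}{\iota}\right)_+dy,\qquad
G_j^-(x)=\int_0^B\min\left\{1,\frac{\mathrm{dist}(x,J_{j,y}^c)}{\iota}\right\}dy .
\]
These functions are $(B/\iota)$-Lipschitz, and $G_j^-\leq\ell\circ g_j\leq G_j^+$. Each integrand differs from the indicator of $J_{j,y}$ on a set of length at most $2\iota$, which has Gaussian measure at most $\iota$. Hence $|\mathrm EG_j^\pm(X(j))-\nu_\ell(j)|\leq\eta/2$.

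Write $X=\rho^{1/2}Y$, with $Y$ a standard Gaussian vector. For any vector $e$, maximizing over signs and using the Cauchy--Schwarz inequality gives $\sum_jK(s,j)|(\rho^{1/2}e)(j)|\leq\sigma_m|e|$. Thus $\sum_jK(s,j)G_j^\pm(X(j))$ is an $A$-Lipschitz function of $Y$, with $A=2B^2\sigma_m/\eta$.

An $A$-Lipschitz function of $Y$ exceeds its mean by more than $x$ with probability at most $\exp\{-x^2/(2A^2)\}$ (Boucheron {\it et al.,} 2013, Theorem 5.6). Apply this with $x=\eta/2$ to the upper tail for $G^+$ and the lower tail for $G^-$, and take a union bound over $s$.
\end{proof}

Let $\FDP_k$ denote the FDP of Algorithm 1 when $\cK=\{k\}$.

\begin{lemma}
For every $\varepsilon>0$ there are $C,c>0$, depending only on $(\varepsilon,\xi,B,B_1)$, such that for each $r\geq1$ the following holds with probability at least $1-C\{r^{-1}+\Delta_m+m\exp(-c/\sigma_m^2)\}$. Simultaneously for all $\ell\in\cL$, $k\in[B_1,\infty]$ and $a\in[0,1]$, the vectors $\widehat u=K\ell(p)$ and $u=K\nu_\ell$ satisfy $\|\widehat u-u\|\leq\varepsilon$, and
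\[
Q_k^-(u)-\varepsilon\leq\FDP_k\leq Q_k^+(u)+\varepsilon\qquad\text{whenever }R_k\geq r .
\]
The same holds for the oracle weights, with $\widehat u=u=1-\pi_1$ and without the exponential term.
\end{lemma}

\begin{proof}[\bf Proof of Lemma 5]
Let $\eta\in(0,1)$, to be chosen at the end.

{\bf Step 1: brackets for the score.} Let $\overline F=m^{-1}\sum_{s,j}K(s,j)F_j$. For any probability measure, the monotone functions with values in $[0,1]$ can be covered by $\exp(C/\eta)$ brackets of $L^1$-size $\eta$, with $C$ universal (van der Vaart \& Wellner, 1996, Theorem 2.7.5). Hence $\cL$ is covered by brackets $[\ell^-,\ell^+]$ with $\int(\ell^+-\ell^-)\,d\overline F\leq\eta$, whose number is bounded in terms of $\eta$ and $B$. We may take $\ell^\pm\in\cL$, by passing to the pointwise infimum and supremum of the members of $\cL$ in each bracket.

Put $u^\pm=K\nu_{\ell^\pm}\pm\eta$. These vectors are non-random, and $\|u^+-u^-\|\leq3\eta$ by the definition of $\overline F$. Apply Lemma 4 to all the $\ell^\pm$. Outside an event of probability $Cm\exp(-c/\sigma_m^2)$, both $\widehat u$ and $u$ lie between $u^-$ and $u^+$, for every bracket and every $\ell$ in it. In particular, $\|\widehat u-u\|\leq3\eta$. For the oracle weights, skip this step and put $u^\pm=1-\pi_1$.

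{\bf Step 2: brackets for the weights.} Take a finite $\eta$-net of $[0,1/B_1]$, and let $1/k'$ be a point of it within $\eta$ of $1/k$. Define
\[
v^-=\max\{w_{k'}(u^+)-\Lambda\eta,0\},\qquad v^+=\min\{w_{k'}(u^-)+\Lambda\eta,W\}.
\]
Both $w_k(\widehat u)$ and $w_k(u)$ lie between $v^-$ and $v^+$, and $\|v^+-v^-\|\leq5\Lambda\eta$. The vectors $v^\pm$ range over a non-random family whose size is bounded in terms of $(\eta,B,B_1)$. So the conclusion of Lemma 3 holds for all of them, outside an event of probability $C(r^{-1}+\Delta_m)$.

{\bf Step 3: the FDP.} Suppose that neither exceptional event occurs and that $R_k\geq r$. Let $t=aR_k/Z_k(\widehat u)$, so that $t\leq TR_k/m\leq T$. The number $V_k$ of false rejections lies between $N_{v^-}(t)$ and $N_{v^+}(t)$. Therefore
\[
|V_k-M_{w_k(u)}(t)|\leq(W+2)\eta(mt+r)+5\Lambda\eta mt .
\]
Next, $t^*=aR_k/Z_k(u)$ satisfies $|t-t^*|\leq3\Lambda T^2\eta R_k/m$. It follows that
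\[
|V_k-M_{w_k(u)}(t^*)|\leq C_0\eta R_k,
\]
where $C_0$ depends only on $(\xi,B_1)$. Finally,
\[
\frac{M_{w_k(u)}(t^*)}{R_k}=\sum_{s\in\bS_0}\min\left\{\frac1{R_k},\frac{a\,w_k(u(s))}{Z_k(u)}\right\}
\]
lies between $Q_k^-(u)$ and $Q_k^+(u)$. Choosing $\eta\leq\varepsilon/\max(3,C_0)$ completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem 1]
Lemma 5 is simultaneous in $(\ell,k,a)$, so it applies to the data-dependent $(\hl,\widehat k,a)$. Use it with $\varepsilon/2$. Put $u^\circ=\Ko\widehat\nu$, so that $\|K\widehat\nu-u^\circ\|\leq\delta_m$. On the event of that lemma, $R\geq r$ implies
\begin{equation}\label{eq:red}
\FDP\leq Q_{\widehat k}^+(u^\circ)+C_Q\delta_m+\varepsilon/2 .\tag{A.3}
\end{equation}

{\bf Part (1).} We have $\widehat\nu=\overline\ell$ on $\bS_0$ and $\widehat\nu\geq0$ elsewhere. Lemma 2 with $y=\nu=\widehat\nu$ gives
\[
Q_{\widehat k}^+(u^\circ)\leq\alpha(1-\xi)\frac{\langle\widehat\nu,w_{\widehat k}(u^\circ)\rangle}{Z_{\widehat k}(u^\circ)}\leq\alpha .
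\]
Together with \eqref{eq:red}, this proves \eqref{eq:main}, after decreasing $c$ so that $C_Qc\leq\varepsilon/2$.

Under (C1)--(C4), it follows that $\limsup_m\Pr(\FDP>\alpha+\varepsilon)\leq C/r$ for every $r$. So this probability tends to zero. Since $\FDR\leq\alpha+\varepsilon+\Pr(\FDP>\alpha+\varepsilon)$, we obtain \eqref{eq:control}.

{\bf Part (2).} We may assume $m_0>0$. Here $\widehat\nu=b+\gamma(1-\theta)$, with $b=\int\hl\,dF_{\mathrm{alt}}\geq0$ and $\gamma=\overline\ell-b$. We have $\gamma\in[0,1]$, because $\hl$ is nondecreasing and $F_{\mathrm{alt}}(t)\geq t$.

Let $\lambda=\min\{1,\mathrm{av}(\widehat\nu)\,m/m_0\}$. Then $\gamma\leq\lambda$, since $\mathrm{av}(\widehat\nu)\geq\gamma m_0/m$. If $\lambda>0$, Lemma 2 applies to $y=\lambda(1-\theta)$ with slope $\gamma/\lambda$. If $\lambda=0$, its conclusion for this $y$ is trivial. Writing $1-\theta=y+(1-\lambda)(1-\theta)$, we get
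\[
Q_{\widehat k}^+(u^\circ)\leq\alpha+WT\{m_0/m-\mathrm{av}(\widehat\nu)\}_+ .
\]
Because $\Ko$ preserves averages,
\[
|\mathrm{av}(\hl(p)-\widehat\nu)|\leq\|K\hl(p)-K\widehat\nu\|+B\delta_m ,
\]
and the right side is $o_P(1)$ by Lemma 5. By \eqref{eq:global}, $Q_{\widehat k}^+(u^\circ)\leq\alpha+o_P(1)$. Now \eqref{eq:control} follows from \eqref{eq:red} as in part (1).
\end{proof}

\subsection*{A.2 Proof of Theorem 2}

We begin with three facts about the smoother. Let $N_h=\sum_{j\in\mathbb Z^d}\kappa(j/h)$, $A(s,s')=\kappa((s-s')/h)/N_h$ and $q(s)=\sum_{s'\in\bS}A(s,s')\leq1$, so that $K(s,s')=A(s,s')/q(s)$.

First, by convergence of Riemann sums, the probability measures giving mass $\kappa(j/h)/N_h$ to $j/h$ converge weakly to the law with density $\kappa$.

Second, call $s$ \emph{interior} if its distance from $\mathbb Z^d\setminus\bS$ is at least $(nh)^{1/2}$. All but $o(m)$ locations are interior. By tightness, $q(s)\to1$ uniformly over them.

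Third, $\kappa$ is bounded, and bounded away from zero near the origin. Hence $\max_{s,s'}K(s,s')=O(h^{-d})$. Under independence, $\Delta_m=0$ and $\sigma_m^2=O(h^{-d})$, so (C1) and (C2) hold.

Below, ``periodic'' means periodic with respect to a full-rank lattice in $\mathbb R^d$, and $\cM$ denotes the mean over a period.

\begin{lemma}
Let $\nu:\mathbb R^d\to(0,\infty)$ be continuous and periodic, let $u=\kappa*\nu$, and let $k\in\cK$. If $\nu<1$, then
\[
\cI(\kappa,\cK)\geq\Gamma_k(\nu):=\frac{\cM\{\nu\,\psi_k(u)\}}{\cM\{u\,\psi_k(u)\}}.
\]
In all cases, $\cI(\kappa,\cK)\geq H_\beta(\nu):=\cM(\nu u^{-\beta})/\cM(u^{1-\beta})$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma 6]
The second claim follows from the first, since $\Gamma_k(\lambda\nu)\to H_\beta(\nu)$ as $\lambda\downarrow0$.

For the first, take $\xi$ so small that $\xi\leq\nu\leq1-\xi$. Let the $\theta(s)$ be independent with $\Pr(\theta(s)=0)=\nu(s/h)$. Let the null $p$-values be independent and the non-null ones zero. Use any fixed score with $\ell(0)=0$ and $\int_0^1\ell=1$, such as the LAWS score or the exact Lfdr $I(t>0)$. Then $\nu_\ell=1-\theta$ and $a=(1-\xi)\alpha$.

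Every signal is rejected for every tuning value, so (C4) holds and $\FDP_k=1-(m-m_0)/R_k$. Since $\widehat k$ maximizes the number of rejections, $\FDP\geq\FDP_k$. Lemma 5, applied conditionally on $\theta$, gives
\[
\FDP\geq Q_k^-(K(1-\theta))-o_P(1).
\]

The variance of $K(1-\theta)(s)$ is $O(h^{-d})$. Its mean is $u(s/h)+o(1)$ uniformly over interior $s$, by the weak convergence above and the equicontinuity of the translates of $\nu$. Thus $\|K(1-\theta)-u(\cdot/h)\|\to0$ in probability.

Moreover, $\mathrm{av}(G(\cdot/h))\to\cM G$ for every continuous periodic $G$, because $h\to\infty$ and $n/h\to\infty$. The Lipschitz property of $Q_k^-$ and the law of large numbers now give
\[
Q_k^-(K(1-\theta))\to\cM\left[\nu\min\left\{1,\frac{a\,\psi_k(u)}{\cM\{u\psi_k(u)\}}\right\}\right]\quad\text{in probability.}
\]
For small $\alpha$, this limit equals $(1-\xi)\alpha\Gamma_k(\nu)$. Hence $\liminf_m\FDR/\alpha\geq(1-\xi)\Gamma_k(\nu)$, and we let $\xi\downarrow0$.
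\end{proof}

\begin{proof}[\bf Proof of Theorem 2]
{\bf Part (1).} Let $\Ko=A+\mathrm{diag}(1-q)$. This matrix is symmetric and stochastic, and it is positive semidefinite because both summands are. Also $\sum_{s'}|K(s,s')-\Ko(s,s')|\leq2\{1-q(s)\}$, so $\delta_m\to0$. Thus (C3)(i) holds and Theorem 1 applies.

{\bf Part (2).} Choose $\omega$ with $\lambda=\int\kappa(x)\cos(\omega\cdot x)\,dx<0$. Let $e(x)=\cos(\omega\cdot x)/4$ and $\nu=1/2+e$. Then $u=1/2+\lambda e$ and $\cM e=0$, so
\[
\cM\{(\nu-u)\psi_k(u)\}=(1-\lambda)\,\cM\left[e\,\{\psi_k(1/2+\lambda e)-\psi_k(1/2)\}\right].
\]
For finite $k$, the map $x\mapsto\psi_k(1/2+\lambda x)$ is strictly increasing. So the right side is positive and $\Gamma_k(\nu)>1$.

{\bf Part (3).} Let $\iota>0$ and dilate the lattice by $1+3\iota$. At each lattice point, place a translate of a continuous probability density supported in the ball of radius $\iota$. Let $\nu$ be the sum of these bumps plus the constant $\iota$.

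Different bumps are more than distance one apart, so $u\leq\iota+\sup_{|x|\leq2\iota}\kappa(x)$ on each bump. Hence
\[
H_1(\nu)=\cM(\nu/u)\geq\frac{D(1+3\iota)^{-d}}{\iota+\sup_{|x|\leq2\iota}\kappa(x)},
\]
which tends to $D/\kappa(0)$ as $\iota\downarrow0$.

{\bf Part (4).} Let $\beta=1/k>1$. We use profiles that depend only on the first coordinate, so we may take $d=1$ and $\kappa$ the standard normal density. Let $b\geq1$ and $\epsilon=e^{-b^2/2}$. Let $\nu_0$ be the $2b$-periodic measure with mass $1$ at each odd multiple of $b$ and mass $\epsilon$ at each even multiple, and put $u_0=\kappa*\nu_0$. Then
\[
u_0(0)=2\kappa(0)\sum_{j\geq0}e^{-(2j+1)^2b^2/2}+\epsilon\,\kappa(0)\sum_{j\in\mathbb Z}e^{-2j^2b^2}\leq C_1\epsilon
\]
for an absolute constant $C_1$. Keeping only the atom at zero gives
\[
\int_{[-b,b)}u_0^{-\beta}\,d\nu_0\geq C_1^{-\beta}\epsilon^{1-\beta}.
\]
For $|x|\leq b$, we have $u_0(x)\geq\kappa(b-|x|)\geq\kappa(0)\,\epsilon\,e^{b|x|/2}$. Since $\beta>1$, it follows that
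\[
\int_{-b}^bu_0^{1-\beta}\,dx\leq\frac{4\{\kappa(0)\epsilon\}^{1-\beta}}{(\beta-1)b}.
\]
The ratio of these two integrals is therefore at least $c_\beta b$, where $c_\beta>0$ depends only on $\beta$.

Let $\nu_\iota$ be the convolution of $\nu_0$ with the $N(0,\iota)$ density. It is positive, continuous and periodic. As $\iota\downarrow0$, $\nu_\iota\to\nu_0$ weakly on $\mathbb R/2b\mathbb Z$, and $\kappa*\nu_\iota$ converges uniformly to the positive continuous function $u_0$. So $H_\beta(\nu_\iota)$ converges to the ratio above. By Lemma 6, $\cI(\kappa,\cK)\geq c_\beta b$ for every $b\geq1$.
\end{proof}

\subsection*{A.3 Proofs of Propositions 1 and 2}

\begin{proof}[\bf Proof of Proposition 1]
Both sufficiency claims are contained in Lemma 1.

Suppose that $Ke=\lambda e$ with $e\neq0$ and $\lambda<0$. Then $\sum_se(s)=0$. Scale $e$ so that $\nu=1/2+e\in(0,1)^{\bS}$. The left side of \eqref{eq:key} is $(1-\lambda)\langle e,\psi_k(1/2+\lambda e)-\psi_k(1/2)\rangle$, which is positive for every finite $k$.

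Now let $K$ be invertible. The matrix $L=K^{-1}-\Id$ is symmetric with zero row sums. If it is not a graph Laplacian, then $L(s,s')>0$ for some $s\neq s'$. Let $e$ equal $1$ at $s'$, $-\iota$ at $s$ and $0$ elsewhere, with $\iota>0$ so small that $Le(s)>0$. Put $u=1/2+ce$ and $\nu=K^{-1}u=u+cLe$, with $c>0$ so small that $\nu\in(0,1)^{\bS}$. Since $u$ has its unique minimum at $s$,
\[
\langle\nu-u,\psi_k(u)\rangle/\psi_k(u(s))\to c\,Le(s)>0\qquad\text{as }k\downarrow0 .
\]
Thus \eqref{eq:key} fails for small $k$.
\end{proof}

\begin{proof}[\bf Proof of Proposition 2]
Let $u=1-\pi_1$. By the oracle case of Lemma 5, applied conditionally on $\theta$, and by (C4),
\[
\FDP\leq\sup_{k\geq B_1}Q_k^+(u)+o_P(1)\leq\alpha+T\sup_{k\geq B_1}\left|\mathrm{av}\{(\pi_1-\theta)w_k(u)\}\right|+o_P(1).
\]
For each $k$, the average has mean zero and variance at most $W^2m^{-2}\sum_{s,s'}|\mathrm{Cov}(\theta(s),\theta(s'))|$, which tends to zero. It is also $\Lambda$-Lipschitz in $\beta\in[0,1/B_1]$. Hence the supremum is $o_P(1)$, and \eqref{eq:control} follows.
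\end{proof}

\section*{References}

\begin{description}
\item Benjamini, Y., \& Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. {\sl Journal of the Royal Statistical Society, Series B}, {\bf 57}(1), 289--300.
\item Bhatia, R. (1997). {\sl Matrix Analysis}. Springer.
\item Boucheron, S., Lugosi, G., \& Massart, P. (2013). {\sl Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press.
\item Cai, T. T., Sun, W., \& Xia, Y. (2022). LAWS: a locally adaptive weighting and screening approach to spatial multiple testing. {\sl Journal of the American Statistical Association}, {\bf 117}(539), 1370--1383.
\item Dobriban, E. (2026). The Benjamini--Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. {\sl arXiv:2607.12208}.
\item Durand, G. (2019). Adaptive $p$-value weighting with power optimality. {\sl Electronic Journal of Statistics}, {\bf 13}(2), 3336--3385.
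\item Genovese, C. R., Roeder, K., \& Wasserman, L. (2006). False discovery control with $p$-value weighting. {\sl Biometrika}, {\bf 93}(3), 509--524.
\item Ignatiadis, N., \& Huber, W. (2021). Covariate powered cross-weighted multiple testing. {\sl Journal of the Royal Statistical Society, Series B}, {\bf 83}(4), 720--751.
\item Lei, L., \& Fithian, W. (2018). AdaPT: an interactive procedure for multiple testing with side information. {\sl Journal of the Royal Statistical Society, Series B}, {\bf 80}(4), 649--679.
\item Leinster, T., \& Meckes, M. W. (2016). Maximizing diversity in biology and beyond. {\sl Entropy}, {\bf 18}(3), 88.
\item Li, A., \& Barber, R. F. (2019). Multiple testing with the structure-adaptive Benjamini--Hochberg algorithm. {\sl Journal of the Royal Statistical Society, Series B}, {\bf 81}(1), 45--74.
\item Li, W. V., \& Shao, Q.-M. (2002). A normal comparison inequality and its applications. {\sl Probability Theory and Related Fields}, {\bf 122}, 494--508.
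\item Liang, Z., Cai, T. T., Sun, W., \& Xia, Y. (2022). A locally adaptive algorithm for multiple testing with network structure. {\sl arXiv:2203.11461}.
\item Lin, J., \& Tokdar, S. (2026). Covariate-localized false discovery rates. {\sl arXiv:2609.09471}.
\item Liu, W. (2013). Gaussian graphical model estimation with false discovery rate control. {\sl The Annals of Statistics}, {\bf 41}(6), 2948--2978.
\item Perets, B., \& Mannor, S. (2026). Controlling false discovery in arbitrarily structured hypothesis spaces via reproducing kernels. {\sl arXiv:2605.17559}.
\item Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. {\sl Biometrika}, {\bf 41}, 351--360.
\item van der Vaart, A. W., \& Wellner, J. A. (1996). {\sl Weak Convergence and Empirical Processes}. Springer.
\item Wang, P., Yan, P., \& Li, C. (2023). STRAW: structure-adaptive weighting procedure for large-scale spatial multiple testing. {\sl arXiv:2309.15699}.
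\item Xia, Y., Cai, T. T., \& Sun, W. (2020). GAP: a general framework for information pooling in two-sample sparse inference. {\sl Journal of the American Statistical Association}, {\bf 115}, 1236--1250.
\item Zhao, Z., \& Sun, W. (2025). A conformalized empirical Bayes method for multiple testing with side information. {\sl arXiv:2502.19667}.
\end{description}

\end{document}
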